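# Manipulating Reinforcement Learning with Memory: TD(λ) Is the Minimax Defense against Attacks on Cost Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a policy can be evaluated with linear features when an adversary uses the past trajectory to falsify the cost signals. Such an attack splits into a stealthy part and a memory part, which leaves the mean cost at every state unchanged. Under a connectivity condition and for every $\lambda>0$, an adversary with memory who controls one state can steer TD($\lambda$) to any parameter. Given bounds on the two parts of the attack and on the approximation error, we compute the exact minimax error over all learning algorithms, for trajectories that are long but short compared with the square root of the number of states. Ordinary TD($\lambda$) attains it, for a $\lambda$ that we specify. When the bounds are unknown, the TD($\lambda$) family is the whole Pareto frontier between accuracy and resistance to the memory part, and geometric traces are the only fixed weightings that reach it. The square-root scale is sharp: beyond it, a learner who knows the stationary distribution can remove the memory part.

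---

A reinforcement learning (RL) agent knows its task only through cost signals, so whoever controls these signals influences what is learned. A security theory of RL has to say how much damage such an adversary can do and which algorithm limits the damage best.

Huang and Zhu (2020) took up the first question for temporal difference (TD) learning. They studied *stealthy* attacks, which falsify a given transition in the same way every time. They proved that an attack of size $\delta$ moves the limit of TD($\lambda$) by at most $\delta/(1-\alpha)$, where $\alpha$ is the discount factor. They inferred that $\lambda$ has no bearing on robustness, and left countermeasures to future work. Their adversary is an insider who sees the whole trajectory, but a stealthy attack makes no use of this knowledge.

Several lines of work are related. Poisoning of control algorithms is studied by Huang and Zhu (2019), Ma et al. (2019) and, for adaptive adversaries, Zhang et al. (2020). Maity and Mitra (2025) give upper and lower bounds for TD learning when a random fraction of the rewards is corrupted. Without an adversary, Tsitsiklis and Van Roy (1997) bound the approximation error of TD($\lambda$). Mou et al. (2020) show that the factor of TD(0) is optimal for independent transitions, and Amortila et al. (2023) treat the off-policy case. Duan and Wainwright (2022) show that suitable multi-step methods are near-minimax on an uncorrupted trajectory. Our lower bound borrows from Mou et al. the device of hiding structure among many states that are never revisited. The dependence of the TD limit on $\lambda$ for non-Markovian data is exploited by Allen et al. (2024). The choice of $\lambda$, and the geometric weighting of Sutton (1988) itself, are usually discussed in terms of bias and variance (Kearns and Singh, 2000; Konidaris et al., 2011; Daley et al., 2024).

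In this paper, we let the insider use the trajectory and answer both questions with exact constants. The main result is Theorem 3. Suppose, for instance, that the features approximate the cost-to-go within $\varepsilon$, and that the attack has size $\Delta$ and preserves the mean cost at each state. In a large state space, the best of all algorithms is then TD($\lambda^*$), and its error $R^*$ relative to the best approximation is given by
$$
\lambda^*\Delta^2=(1-\lambda^*)(1-\alpha^2\lambda^*)\,\varepsilon^2,\qquad R^*=\alpha\varepsilon\sqrt{\frac{1-\lambda^*}{1-\alpha^2}}. \tag{1}
$$
The obstruction is that a cost which depends on the past has two explanations. It may be a true cost at a state that remembers more than the features show, or it may be an attack. The parameter $\lambda$ is the optimal hedge between the two.

Sec. 1 recalls TD learning, and Sec. 2 sets up the attack model. Sec. 3 analyzes TD($\lambda$), proves the matching limits for arbitrary learners and gives a countermeasure. Sec. 4 works out examples, and Sec. 5 concludes.

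## 1 Introduction of TD Learning

Fix a policy in a finite Markov decision process. It induces a Markov chain on $\{1,\dots,n\}$ with transition matrix $P=[p_{ij}]$ and cost vector $g$. We assume that the chain is irreducible and aperiodic, with stationary distribution $d$, and write $D=\mathrm{diag}(d)$. The trajectory $(i_t)_{t\in\mathbb Z}$ is stationary, and the agent starts observing it at time $0$. For $\alpha\in(0,1)$, the cost-to-go is $J=(I-\alpha P)^{-1}g$.

We write $\langle f,h\rangle=f'Dh$, with norm $\|\cdot\|_D$, and $|\cdot|$ for the Euclidean norm. The adjoint $P^*$ of $P$ is the transition matrix of the reversed chain. Both $P$ and $P^*$ are nonexpansive in $\|\cdot\|_D$. For a random variable $Y$, we write $\|Y\|=(EY^2)^{1/2}$.

The agent approximates $J$ by $\Phi r$, where the $n\times K$ matrix $\Phi$ has rows $\phi(i)'$ and independent columns. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$. Since
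$$\|\Phi r-J\|_D^2=\|\Phi r-\Pi J\|_D^2+\|J-\Pi J\|_D^2,$$
only the first term depends on the agent. We call $\|\Phi r-\Pi J\|_D$ the *error* of $r$.

For $\lambda\in[0,1]$, put $\beta=\alpha\lambda$. Given cost signals $\tilde g_t$, TD($\lambda$) starts from $r_0=0$, $\hat z_{-1}=0$ and runs
$$
\hat z_t=\beta \hat z_{t-1}+\phi(i_t),\qquad r_{t+1}=r_t+\gamma_t\hat z_t\big(\tilde g_t+\alpha\phi(i_{t+1})'r_t-\phi(i_t)'r_t\big).
$$
We take $\gamma_t=1/(t+1)$. The stationary version of the eligibility vector is $z_t=\sum_{k\ge0}\beta^k\phi(i_{t-k})$. Let $A=E[z_t(\phi(i_t)-\alpha\phi(i_{t+1}))']$. For $f=\Phi r$,
$$
r'Ar=\|f\|_D^2-(\alpha-\beta)\sum_{k\ge1}\beta^{k-1}\langle f,P^kf\rangle\ge(1-\alpha)\|f\|_D^2. \tag{2}
$$

## 2 Security Problems of TD Learning

The adversary's objective is to make the error large. His information is the model and the trajectory, and his action is to alter the cost signals.

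**Definition 1 (Attacks with Memory).** An attack with memory $\ell$ reports $\tilde g_t=g(i_t)+\eta_t$, where $\eta_t=\eta(i_{t-\ell},\dots,i_t)$. Its *stealthy part* and *memory part* are
$$\bar\eta(i)=E[\eta_t\mid i_t=i],\qquad \eta_t^\circ=\eta_t-\bar\eta(i_t).$$

The stealthy attacks analyzed by Huang and Zhu (2020) are the case $\ell=0$. The two parts evade different checks. The stealthy part is consistent across visits to a state, but an audit of average costs exposes it. The memory part passes such an audit, and a consistency check cannot see it until some state is visited twice. We therefore give the two parts separate budgets:
$$
\|J-\Pi J\|_D\le\varepsilon,\qquad \|\bar\eta\|_D\le\delta,\qquad \|\eta^\circ\|\le\Delta. \tag{3}
$$

A *learner* is any randomized rule that maps the data $(i_0,\tilde g_0,\dots,i_{T-1},\tilde g_{T-1},i_T)$ to a parameter $\hat r$. It sees the identities of the states and knows $\Phi$, $d$, $\alpha$ and the budgets. It does not know $P$, $g$ or $\eta$. Its memory and computation are unlimited. To compare learners at a common $T$, we bound everything except the number of states.

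**Definition 2 (Regular Instances).** For an integer $B\geq 1$, an instance $(P,g,\Phi,\eta)$ is *$B$-regular* if $K,\ell,|\phi(i)|,|g(i)|,|\eta|\le B$, $\Phi'D\Phi\succeq I/B$, and $\max_i\|P^B(i,\cdot)-d\|_{TV}\le1/4$.

Every instance is $B$-regular for all large $B$. The last condition implies (Levin and Peres, 2017, Sec. 4.5)
$$\max_i\|P^k(i,\cdot)-d\|_{TV}\le2^{-\lfloor k/B\rfloor}. \tag{4}$$
The *minimax error* is
$$\mathcal E_B(T,n)=\inf_{\hat r}\ \sup\ \big(E\|\Phi\hat r-\Pi J\|_D^2\big)^{1/2},$$
where the supremum is over the $B$-regular instances that have at most $n$ states and satisfy (3).

## 3 Reinforcement Learning under Attacks with Memory

### 3.1 TD Learning under Attacks with Memory

Let $\tilde r=A^{-1}E[z_t\tilde g_t]$, and let $r^*$ be the same vector without the attack. We first check that TD($\lambda$) approaches $\tilde r$ at a speed independent of $n$. Results of this kind are standard (Bhandari et al., 2018); we include a proof for our setting.

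**Lemma 1.** *As $T\to\infty$, $E|r_T-\tilde r|^2\to0$ uniformly over all $B$-regular instances.*

*Proof.* All constants depend only on $\alpha$ and $B$. The difference $e_t=r_t-\tilde r$ satisfies $e_{t+1}=e_t+\gamma_t(\zeta_t-A_te_t)$, where
$$A_t=\hat z_t(\phi(i_t)-\alpha\phi(i_{t+1}))',\qquad \zeta_t=\hat z_t\tilde g_t-A_t\tilde r.$$
Both are bounded, since (2) bounds $\tilde r$. Let $\mathcal F_t$ be the history of states up to time $t$. Truncating $\hat z_{t+k}$ after $k/2$ terms and using (4), we find $\rho<1$ with
$$|E[\zeta_{t+k}\mid\mathcal F_t]|+|E[A_{t+k}\mid\mathcal F_t]-A|\le C\rho^k.$$

Fix $N$ and let $t\ge N^2$. For $k\le N$, we have $|e_{t+k}-e_t|\le CN\gamma_t(1+|e_t|)$ and $|\gamma_{t+k}-\gamma_t|\le N\gamma_t^2$. Hence
$$|e_{t+N}|^2\le|e_t|^2+2\gamma_te_t'\sum_{k<N}(\zeta_{t+k}-A_{t+k}e_t)+CN^2\gamma_t^2(1+|e_t|^2).$$
Let $V_t<\infty$ be the supremum of $E|e_t|^2$ over the instances, and let $\kappa=(1-\alpha)/B$. Condition on $\mathcal F_t$, and use (2) and $N^2\gamma_t\le1$. For large $t$, this gives
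$$V_{t+N}\le\big(1-(2\kappa N-C)\gamma_t\big)V_t+C\gamma_t,$$
with $C$ independent of $N$. Thus $\limsup V_t\le C/(2\kappa N-C)$ for every large $N$. ∎

The memory part acts through the fluctuation of $z_t$ at a given state. The next lemma describes this fluctuation.

**Lemma 2.** *Let $f=\Phi r$ and $h=(I-\beta P^*)^{-1}f$. Then*
$$r'z_t=h(i_t)+\sum_{k\ge1}\beta^k\big[h(i_{t-k})-(P^*h)(i_{t-k+1})\big], \tag{5}$$
*and, given $i_t$, the terms of the sum are centered and orthogonal. In particular,*
$$\|r'z_t-h(i_t)\|^2=\frac{\beta^2}{1-\beta^2}\big(\|h\|_D^2-\|P^*h\|_D^2\big). \tag{6}$$

*Proof.* Substitute $f=h-\beta P^*h$ into $r'z_t=\sum_k\beta^kf(i_{t-k})$ to get (5). The brackets are martingale differences for the reversed chain, and each has second moment $\|h\|_D^2-\|P^*h\|_D^2$. ∎

Since $A(\tilde r-r^*)=E[z_t\eta_t]$, a stealthy attack on one state moves $\tilde r$ along a fixed line. The same holds for any attack on one state if $\lambda=0$. With both memory and a trace, the adversary can do much more.

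**Theorem 1 (One State Suffices).** *Let $\lambda>0$, and suppose that $PP'$ is irreducible. For every state $s$ and every $r^\dagger\in\mathbb R^K$, there is an attack with finite memory that vanishes unless $i_t=s$ and gives $\tilde r=r^\dagger$. If $d'\Phi r^\dagger=d'\Phi r^*$, the attack can be chosen with $\bar\eta=0$.*

*Proof.* The vectors $E[z_t\eta_t]$ produced by attacks at $s$ with $\bar\eta=0$ form a subspace $\mathcal W$. Let $r\perp\mathcal W$. Take for $\eta_t$ the first $\ell$ terms of the sum in (5), multiplied by $\mathbf 1\{i_t=s\}$. Then $0=E[r'z_t\eta_t]=E\eta_t^2$. Since $\ell$ is arbitrary, every bracket in (5) vanishes almost surely given $i_t=s$.

The reversed chain from $s$ reaches every state, so $h(i)=(P^*h)(j)$ whenever $p_{ij}>0$. Thus $h$ agrees on states with a common successor. Irreducibility of $PP'$ makes $h$ a constant $h_0$, and then $r'z_t\equiv h_0$. Therefore
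$$r'\Big(A(r^\dagger-r^*)-c\,E[z_t\mathbf 1\{i_t=s\}]\Big)=h_0\big((1-\alpha)d'\Phi(r^\dagger-r^*)-c\,d(s)\big).$$
Choose $c$ so that the last factor is zero. The vector in parentheses on the left is then orthogonal to every such $r$, so it lies in $\mathcal W$. Add the attack that produces it to $c\,\mathbf 1\{i_t=s\}$. If $d'\Phi r^\dagger=d'\Phi r^*$, then $c=0$. ∎

We now quantify the damage under the budgets (3). Define
$$
F_\lambda(q,u,v)=\frac1{1-\alpha q}\left[\frac{(\alpha-\beta)u\varepsilon+\beta v\Delta}{\sqrt{1-\beta^2}}+\delta\sqrt{1+\frac{\beta^2u^2}{1-\beta^2}}\right],
$$
$$
R_\lambda=R_\lambda(\varepsilon,\delta,\Delta)=\max\{F_\lambda(q,u,v):\ q,u,v\ge0,\ q^2+u^2+v^2\le1\},
$$
$$
a_\lambda=\frac{\alpha-\beta}{\sqrt{(1-\alpha^2)(1-\beta^2)}},\qquad b_\lambda=\frac{\beta}{\sqrt{(1-\alpha^2)(1-\beta^2)}}.
$$

**Theorem 2 (Error of TD($\lambda$)).** *Under (3),*
$$\|\Phi\tilde r-\Pi J\|_D\le R_\lambda\le\frac{\delta}{1-\alpha}+\sqrt{a_\lambda^2\varepsilon^2+b_\lambda^2\Delta^2}.$$
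*The second inequality is an equality when $\delta=0$.*

*Proof.* Suppose $X=\|\Phi\tilde r-\Pi J\|_D>0$. Write $\Phi\tilde r-\Pi J=Xf$ with $f=\Phi r$, and put $J^\perp=J-\Pi J$. Take $h$ from Lemma 2. Multiply $A\tilde r=E[z_t\tilde g_t]$ by $r'$, and use the Markov property and $g=(I-\alpha P)J$. This gives
$$
\langle h-\alpha P^*h,\ Xf-J^\perp\rangle=\langle h,\bar\eta\rangle+E\big[(r'z_t-h(i_t))\,\eta_t^\circ\big]. \tag{7}
$$

Let $H=\langle h,f\rangle\ge(1-\beta)\|h\|_D^2\ge(1-\beta)/4$. Write $P^*h=H(qf+p)$ with $q\in\mathbb R$ and $p\perp f$. Since $h=f+\beta P^*h$, we have $h=H(f+\beta p)$. Define $u,v\ge0$ by
$$u^2=(1-\beta^2)\|p\|_D^2,\qquad v^2=\frac{\|h\|_D^2-\|P^*h\|_D^2}{H^2}=1-q^2-u^2.$$
Because $f\perp J^\perp$, the left side of (7) equals $H[(1-\alpha q)X+(\alpha-\beta)\langle p,J^\perp\rangle]$. The Cauchy–Schwarz inequality and (6) yield
$$(1-\alpha q)X\le(\alpha-\beta)\|p\|_D\,\varepsilon+\delta\sqrt{1+\beta^2\|p\|_D^2}+\frac{\beta v\Delta}{\sqrt{1-\beta^2}}.$$
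Hence $X\le F_\lambda(|q|,u,v)\le R_\lambda$.

For the second inequality, note that $\sqrt{1-q^2}/(1-\alpha q)$ has maximum $1/\sqrt{1-\alpha^2}$, attained at $q=\alpha$. So the terms of $F_\lambda$ containing $\varepsilon$ and $\Delta$ have maximum exactly $(a_\lambda^2\varepsilon^2+b_\lambda^2\Delta^2)^{1/2}$. Since $\beta\le\alpha$ and $u^2\le1-q^2$, the coefficient of $\delta$ is at most
$$\sqrt{\frac{1+\alpha q}{(1-\alpha^2)(1-\alpha q)}}\le\frac1{1-\alpha}.\qquad∎$$

The gain $b_\lambda$ of the memory part rises from $0$ at $\lambda=0$ to $\alpha/(1-\alpha^2)$ at $\lambda=1$, while $a_\lambda$ falls to $0$. For the least-squares form of the algorithm (Boyan, 2002), the bound holds against every bounded adversary.

**Proposition 1.** *Fix $(P,g,\Phi)$ with $\|J-\Pi J\|_D\le\varepsilon$. Let $(\eta_t)$ be any bounded sequence, possibly depending on the entire trajectory. Let $\bar\eta_T(i)$ be its average over the visits to $i$ before time $T$, and let $\Delta_T^2=T^{-1}\sum_{t<T}(\eta_t-\bar\eta_T(i_t))^2$. If $\hat r_T$ solves $\sum_{t<T}\hat z_t(\tilde g_t+\alpha\phi(i_{t+1})'r-\phi(i_t)'r)=0$, then almost surely*
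$$\|\Phi\hat r_T-\Pi J\|_D\le R_\lambda(\varepsilon,\|\bar\eta_T\|_D,\Delta_T)+o(1).$$

*Proof.* Let $\bar z(i)=E[z_t\mid i_t=i]$. By the ergodic theorem, the time averages of $A_t$, of $\hat z_t\mathbf 1\{i_t=i\}$ and of $(\hat z_t-\bar z(i_t))(\hat z_t-\bar z(i_t))'$ converge to their stationary means. None of them involves the attack. In particular, $\hat r_T$ is eventually well defined and bounded.

The residuals $\eta_t-\bar\eta_T(i_t)$ sum to zero over the visits to each state. Hence (7) holds for $\hat r_T$ and $\bar\eta_T$, with a time average in place of the last expectation, up to an $o(1)$ term uniform in $f$. Apply Cauchy–Schwarz to this average and finish as before, using $H\ge(1-\beta)/4$. ∎

### 3.2 Arbitrary Learners under Attacks with Memory

We now build instances that generate nearly the same data but have different costs-to-go.

**One bit.** Let $x_t\in\{-1,1\}$ be a stationary Markov chain with $E[x_{t+1}\mid x_t]=qx_t$, where $0<q<1$. Put $\sigma=\sqrt{1-q^2}$ and
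$$\xi_{t,k}=(x_{t-k}-qx_{t-k+1})/\sigma,\qquad k\ge1.$$
By reversibility, $x_t,\xi_{t,1},\xi_{t,2},\dots$ are centered and orthonormal, and $E[\xi_{t,k}\mid x_t]=0$. Also, $\xi_{t+1,k+1}=\xi_{t,k}$ and $E_t\,\xi_{t+1,1}=\sigma x_t$, where $E_t$ conditions on the bits up to time $t$. For $\beta\in[0,\alpha]$ and $\ell\ge1$, define
$$
w_t=\sqrt{1-\beta^2}\sum_{k=1}^\ell\beta^{k-1}\xi_{t,k},\qquad y_t=w_t+\frac{\alpha\beta^\ell\sqrt{1-\beta^2}}{1-\alpha\beta}\,\xi_{t,\ell},\qquad\Gamma=\frac{\alpha\sigma\sqrt{1-\beta^2}}{1-\alpha q}.
$$
Both $w_t$ and $y_t$ are functions of the window $(x_{t-\ell},\dots,x_t)$ and have mean zero given $x_t$. Moreover, $\|w\|\le1$, and $\|y\|\to1$ as $\ell\to\infty$. The relations above give
$$
(\Gamma x_t+w_t)-\alpha E_t(\Gamma x_{t+1}+w_{t+1})=(1-\alpha\beta)y_t. \tag{8}
$$
So the cost $(1-\alpha\beta)y_t$ has cost-to-go $\Gamma x_t+w_t$. The cost $x_t$ has cost-to-go $x_t/(1-\alpha q)$.

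**Hiding what the state remembers.** Let $q$ be rational, and take $K$ independent copies $x^1,\dots,x^K$ of the bit process. For $M\subseteq\{1,\dots,K\}$, the *type* at time $t$ consists of the windows of the copies in $M$ and the current bits of the others. Types form an irreducible aperiodic chain $P_M$, whose stationary probabilities $\nu_M(\omega)$ are rational.

Given a large $n$, let $n_0\le n$ be the largest integer for which $n_0\nu_M(\omega)$ is an integer for all $M$ and $\omega$. Split $n_0$ states into $2^K$ fixed equal groups, one for each feature vector in $\{-1,1\}^K$. Given $M$, assign to each state $i$ a type $\omega(i)$ whose current bits are $\phi(i)$. Do this uniformly at random, subject to each type $\omega$ receiving $n_0\nu_M(\omega)$ states. Set
$$p_{ij}=\frac{P_M(\omega(i),\omega(j))}{n_0\,\nu_M(\omega(j))}.$$

A trajectory of this chain is obtained by running the bits and drawing each $i_t$ independently and uniformly among the states of the current type. Hence $d$ is uniform, $\phi(i_t)=(x_t^1,\dots,x_t^K)$ and $\Phi'D\Phi=I$. The mixing time does not depend on $n$. For $j\in M$, the variables $y_t^j$ and $w_t^j$ are functions of $i_t$. For $j\notin M$, they have mean zero given $i_t$. The learner's side information $(\Phi,d)$ is the same in all cases.

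**Lemma 3.** *Suppose that the reported costs are functions of the bits, and that these functions do not depend on $M$. There is $C=C(q,\ell,K)$ with the following property. If $T\ge 1$ and $CT^2<n$, the law of the data, averaged over the assignment of types, is at least $(1-CT^2/n)\,\mathbb Q$, where the probability measure $\mathbb Q$ does not depend on $M$.*

*Proof.* Condition on the bits. Two given times have the same state with probability at most $1/(n_0\min_{M,\omega}\nu_M(\omega))$. So $i_0,\dots,i_T$ are distinct with probability at least $1-CT^2/n$. Their averaged law is invariant under permutations within each group. Given that they are distinct, they are therefore uniform among the sequences of distinct states with the prescribed features. This law does not involve $M$, and neither does the law of the bits. ∎

**Lemma 4.** *Let $q\in(0,1)$ and $\theta\in(0,\pi/2)$, with $q$ and $\sin^2\theta$ rational, and let $\beta\in[0,\alpha]$. Suppose that $\varepsilon_0\in[0,\varepsilon]$, $\Delta_0\in[0,\Delta]$ and $\delta_1,\delta_2\ge0$ satisfy*
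$$\delta_1+\Delta_0\tan\theta=(1-\alpha\beta)\varepsilon_0,\qquad\delta_1^2+\delta_2^2\le\delta^2. \tag{9}$$
*Put $L=\Gamma\varepsilon_0\cos\theta+\delta_2/(1-\alpha q)$. For every $R<L$, there are $B$ and $c>0$ such that $\mathcal E_B(T,n)\ge R$ whenever $1\le T\le c\sqrt n$.*

*Proof.* Choose $K$ so that $K\sin^2\theta$ is an integer, and draw $M$ uniformly among the sets of that size. Define the reported and true costs by
$$\sqrt K\,\tilde g_t=\frac{\Delta_0}{\cos\theta}\sum_{j=1}^Ky_t^j,$$
$$\sqrt K\,g(i_t)=\sum_{j\in M}\Big(\frac{(1-\alpha\beta)\varepsilon_0}{\sin\theta}\,y_t^j+\delta_2\cot\theta\;x_t^j\Big)-\sum_{j\notin M}\delta_2\tan\theta\;x_t^j.$$
Their difference is an attack with memory $\ell$. By (8) and (9),
$$\sqrt K\,\bar\eta(i_t)=-\sum_{j\in M}\Big(\frac{\delta_1}{\sin\theta}\,y_t^j+\delta_2\cot\theta\;x_t^j\Big)+\sum_{j\notin M}\delta_2\tan\theta\;x_t^j,$$
$$\sqrt K\,\eta_t^\circ=\frac{\Delta_0}{\cos\theta}\sum_{j\notin M}y_t^j,\qquad\sqrt K\,(J-\Pi J)(i_t)=\frac{\varepsilon_0}{\sin\theta}\sum_{j\in M}w_t^j.$$
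Orthogonality gives
$$\|\bar\eta\|_D^2=\delta_1^2\|y\|^2+\delta_2^2,\qquad \|\eta^\circ\|=\Delta_0\|y\|,\qquad \|J-\Pi J\|_D\le\varepsilon_0.$$

Write $\Pi J=\Phi r_M$. Again by (8),
$$\sqrt K\,r_M(j)=\begin{cases}\dfrac{\Gamma\varepsilon_0}{\sin\theta}+\dfrac{\delta_2\cot\theta}{1-\alpha q},&j\in M,\\[2ex]-\dfrac{\delta_2\tan\theta}{1-\alpha q},&j\notin M.\end{cases}$$
The two values differ by $L/(\sin\theta\cos\theta)$ and have probabilities $\sin^2\theta$ and $\cos^2\theta$. Thus $\sum_j\operatorname{Var}r_M(j)=L^2$. Under $\mathbb Q$, the output of a learner is independent of $M$. Lemma 3 therefore gives
$$E|\hat r-r_M|^2\ge(1-CT^2/n)L^2$$
on average over the instances, and hence for at least one of them.

Finally, divide the true and reported costs by $\max(1,\|y\|)$, so that (3) holds. Take $\ell$ large and then $c$ small. All these instances are $B$-regular for a $B$ independent of $n$. ∎

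The bounds of Theorem 2 and Lemma 4 are dual to each other. This gives the main result.

**Theorem 3 (TD($\lambda$) Is Minimax).** *Fix $\varepsilon,\delta,\Delta\ge0$. Let $R^*=\min_{0\le\lambda\le1}R_\lambda$, attained at $\lambda^*$.*

*(a) For every $B$, the root mean square error of TD($\lambda^*$) is at most $R^*+o(1)$ as $T\to\infty$, uniformly over the $B$-regular instances satisfying (3).*

*(b) For every $R<R^*$, there are $B$ and $c>0$ such that $\mathcal E_B(T,n)\ge R$ whenever $1\le T\le c\sqrt n$.*

*Consequently, if $n_T/T^2\to\infty$, then*
$$\lim_{B\to\infty}\liminf_{T\to\infty}\mathcal E_B(T,n_T)=\lim_{B\to\infty}\limsup_{T\to\infty}\mathcal E_B(T,n_T)=R^*.$$

*Proof.* Part (a) follows from Lemma 1 and Theorem 2. For (b), use the variable $\tau=\beta/\sqrt{1-\beta^2}\in[0,\alpha/\sqrt{1-\alpha^2}]$. Then $F_\lambda=N/(1-\alpha q)$, where
$$N=\big(\alpha\sqrt{1+\tau^2}-\tau\big)u\varepsilon+\tau v\Delta+\delta\sqrt{1+\tau^2u^2}.$$
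The function $N$ is convex in $\tau$ and concave in $(u^2,v^2)$. Hence $F_\lambda$ is convex in $\tau$ and quasiconcave in $(q,u^2,v^2)$, and the latter triple ranges over a compact convex set.

Sion's (1958) theorem states that min and max commute for a continuous function on a product of compact convex sets, if it is quasiconvex in the minimized variable and quasiconcave in the maximized one. Therefore
$$R^*=\max_{q,u,v}\ \min_\lambda F_\lambda(q,u,v).$$
The inner minimum is continuous, and it is nondecreasing in $u$ and $v$. So we can choose $q$ and $\theta$ as in Lemma 4 such that it exceeds $R$ at $u=\sigma\cos\theta$, $v=\sigma\sin\theta$.

Let $\tau$, with its corresponding $\beta$, attain this inner minimum. Put $\delta_2=\delta/\sqrt{1+\tau^2u^2}$ and $\delta_1=\tau u\delta_2$, so that $\delta_1^2+\delta_2^2=\delta^2$. Then
$$\frac{\partial N}{\partial\tau}=u\big[\delta_1+\Delta\tan\theta-(1-\alpha\beta)\varepsilon\big].$$
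There are three cases.

- If the bracket is zero, take $(\varepsilon_0,\Delta_0)=(\varepsilon,\Delta)$.
- If it is positive, then $\tau=0$ and $\delta_1=0$. Take $\varepsilon_0=\varepsilon$ and $\Delta_0=\varepsilon\cot\theta<\Delta$. The coefficient of $\Delta$ in $N$ is zero.
- If it is negative, then $\beta=\alpha$. Take $\Delta_0=\Delta$ and $\varepsilon_0=(\delta_1+\Delta\tan\theta)/(1-\alpha^2)<\varepsilon$. The coefficient of $\varepsilon$ in $N$ is zero.

In each case (9) holds, and replacing $(\varepsilon,\Delta)$ by $(\varepsilon_0,\Delta_0)$ does not change $N$. Since $\delta\sqrt{1+\tau^2u^2}=\delta_2+\tau u\delta_1$,
$$N=\frac{u\big[(\alpha-\beta)\varepsilon_0+\beta(\Delta_0\tan\theta+\delta_1)\big]}{\sqrt{1-\beta^2}}+\delta_2=\alpha\sqrt{1-\beta^2}\,u\varepsilon_0+\delta_2=(1-\alpha q)L.$$
Thus $L>R$, and Lemma 4 proves (b). The last statement follows because $\mathcal E_B$ is nondecreasing in $B$. ∎

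**Corollary 1.** *If $\delta=0$ and $\varepsilon>0$, then $\lambda^*$ is unique, and $\lambda^*$ and $R^*$ are given by (1).*

*Proof.* By Theorem 2, $(1-\alpha^2)R_\lambda^2=[(\alpha-\beta)^2\varepsilon^2+\beta^2\Delta^2]/(1-\beta^2)$. Its derivative in $\beta$ has the sign of $\beta\Delta^2-(\alpha-\beta)(1-\alpha\beta)\varepsilon^2$. This expression is strictly increasing on $[0,\alpha]$ and has one zero there. At that zero, $(1-\alpha^2)R_\lambda^2=\alpha(\alpha-\beta)\varepsilon^2$. ∎

**Remark 1.** Against purely stealthy attacks ($\Delta=0$), TD(1) is optimal and $R^*=\delta/(1-\alpha)$, the constant of Huang and Zhu (2020). Against attacks that preserve mean costs, every $\lambda\in(0,1)$ is optimal for exactly one ratio $\Delta/\varepsilon$. In the hard instances, with high probability no state is visited twice, so the signals the agent receives never violate the consistency that defines a stealthy attack.

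The agent may not know the budgets, and one might hope for a learner that adapts to them. Say that a sequence of learners *has gains* $(a,b)\in[0,\infty)^2$ if, for every $B$,
$$E\|\Phi\hat r_T-\Pi J\|_D\le a\|J-\Pi J\|_D+b\|\eta^\circ\|+o(1)$$
as $T\to\infty$, uniformly over all $B$-regular instances with $\bar\eta=0$.

**Theorem 4 (No Better Trade-off).** *Gains $(a,b)$ are achievable if and only if $a\ge a_\lambda$ and $b\ge b_\lambda$ for some $\lambda\in[0,1]$.*

*Proof.* Sufficiency follows from Lemma 1 and Theorem 2. For necessity, take $K=1$ and report the cost $(1-\alpha\beta)y_t$.

When $M=\{1\}$, let this be the true cost. Then there is no attack, $\|J-\Pi J\|_D\le1$, and the best parameter is $\Gamma$. When $M=\varnothing$, let the true cost be zero. Then $J=0$, $\bar\eta=0$ and $\|\eta^\circ\|=(1-\alpha\beta)\|y\|$.

By Lemma 3, the two expected errors sum to at least $(1-CT^2/n)\Gamma$. Taking $n=T^3\to\infty$ gives $\Gamma\le a+b(1-\alpha\beta)\|y\|$. Now let $\ell\to\infty$ and $q\to\alpha$. For every $\lambda$, we obtain
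$$a+(1-\alpha\beta)b\ \ge\ \frac{\alpha\sqrt{1-\beta^2}}{\sqrt{1-\alpha^2}}=a_\lambda+(1-\alpha\beta)b_\lambda. \tag{10}$$
If $b\ge b_1$, take $\lambda=1$, for which $a_1=0$. Otherwise, choose $\lambda$ with $b_\lambda=b$, and (10) gives $a\ge a_\lambda$. ∎

The same instances single out the geometric form of the trace.

**Proposition 2.** *Replace $z_t$ by $\sum_{k\ge0}\pi_k\phi(i_{t-k})$, with absolutely summable real weights $\pi_k$. Suppose that, in every instance with $\bar\eta=0$, the resulting $A$ is invertible and the resulting $\tilde r$ has error at most $a_\lambda\|J-\Pi J\|_D+b_\lambda\|\eta^\circ\|$. Then $\pi_k=\pi_0(\alpha\lambda)^k$ for all $k$.*

*Proof.* Take one bit with $q=\alpha$, and use the types themselves as states. Since $x_{t-j}=\alpha^jx_t+\sigma\sum_{k=1}^j\alpha^{j-k}\xi_{t,k}$,
$$z_t=W_0x_t+\sigma\sum_{k\ge1}W_k\xi_{t,k},\qquad W_k=\sum_{j\ge k}\alpha^{j-k}\pi_j.$$
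Here $A=\sigma^2W_0\neq0$, so we may normalize $W_0=1$. A reported cost $\sum_{k\ge1}c_k\xi_{t,k}$ with finitely many terms then gives $\tilde r=\sigma^{-1}\sum_{k\ge1}W_kc_k$.

Viewing each such cost as an attack on the zero cost, we get $(\sum_{k\ge1}W_k^2)^{1/2}\le\sigma b_\lambda$. Next, view $(1-\alpha\beta)y_t$ as a true cost. By the identity in (10), $\tilde r\ge\Gamma-a_\lambda=(1-\alpha\beta)b_\lambda$. As $\ell\to\infty$, this becomes
$$\sqrt{1-\beta^2}\sum_{k\ge1}W_k\beta^{k-1}\ge\sigma b_\lambda=\frac{\beta}{\sqrt{1-\beta^2}}.$$
Equality thus holds in the Cauchy–Schwarz inequality, so $W_k=\beta^k$. Hence $\pi_k=W_k-\alpha W_{k+1}=(1-\alpha\beta)\beta^k$. ∎

In particular, $m$-step TD, whose weights are $\alpha^k\mathbf 1\{k<m\}$, misses the frontier for every finite $m\ge2$.

### 3.3 A Countermeasure for Long Trajectories

Once states recur, the agent can pair the cost reported at one visit with the eligibility vector of a much later visit. The idea is close to the expected traces of van Hasselt et al. (2021). It shows that the scale $\sqrt n$ in Theorem 3 cannot be improved.

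**Theorem 5 (Removing the Memory Part).** *For $B\ge\delta$, there is $C=C(\alpha,B)$ such that*
$$\frac{\delta}{1-\alpha}\le\mathcal E_B(T,n)\le\frac{\delta}{1-\alpha}+C\Big(\frac1{\sqrt T}+\frac{\sqrt n}{T}\Big).$$

*Proof.* For the lower bound, take one state with $\phi=1$, $g=\pm\delta$ and reported cost zero.

For the upper bound, define $\bar r$ by $\Phi\bar r=\Pi(I-\alpha P)^{-1}(g+\bar\eta)$. Its error is at most $\delta/(1-\alpha)$, so it suffices to estimate $\bar r$. We may assume $m=\lfloor T/3\rfloor\ge1$. Define $G,Z_1,\dots,Z_K\in\mathbb R^n$ by
$$G(i)=\frac1m\sum_{t=0}^{m-1}\frac{\mathbf 1\{i_t=i\}}{\sqrt{d(i)}}\,\tilde g_t,\qquad Z_j(i)=\frac1m\sum_{t=2m}^{3m-1}\frac{\mathbf 1\{i_t=i\}}{\sqrt{d(i)}}\sum_{k=0}^{\lfloor m/2\rfloor}\alpha^k\phi_j(i_{t-k}).$$
The learner outputs $(\Phi'D\Phi)^{-1}(G'Z_j)_{j\le K}$, projected onto the centered ball of radius $2B^{3/2}/(1-\alpha)$. This ball contains $\bar r$. The means of $G$ and $Z_j$ have Euclidean norm at most $C$, and
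$$\big((EG)'EZ_j\big)_{j\le K}=\Phi'D\sum_{k=0}^{\lfloor m/2\rfloor}\alpha^kP^k(g+\bar\eta)=\Phi'D\Phi\,\bar r+O(\alpha^{m/2}).$$

The operator $P^k-\mathbf 1d'$ has norm at most $2$ on $L^1(d)$ and, by (4), at most $2\cdot2^{-\lfloor k/B\rfloor}$ on $L^\infty$. By interpolation, its norm on $L^2(d)$ decays geometrically. Hence, if $Y_t$ is a fixed function of $(i_{t-k},\dots,i_t)$, an average of $m$ consecutive $Y_t$ has variance at most $C(k+1)\|Y\|^2/m$.

For a unit vector $f\in\mathbb R^n$, the function $f/\sqrt d$ has $D$-norm one. Apply the variance bound to $f'G$, and to each lag in $f'Z_j$, summing the standard deviations with weights $\alpha^k$. This shows that the covariance matrices $\Sigma_G$ and $\Sigma_j$ of $G$ and $Z_j$ are at most $(C/m)I$. If $G$ were independent of $(Z_j)_j$, we would have
$$\operatorname{Var}(G'Z_j)=(EG)'\Sigma_j\,EG+(EZ_j)'\Sigma_G\,EZ_j+\operatorname{tr}(\Sigma_G\Sigma_j)\le C\Big(\frac1m+\frac n{m^2}\Big),$$
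which gives the claim. In fact, the two depend on stretches of the trajectory at least $m/2$ steps apart. By (4), their joint law is within $2^{-\lfloor m/(2B)\rfloor}$ of the product law in total variation. The output is bounded, so this adds only an exponentially small term. ∎

## 4 Case Study

**The two explanations.** Take one bit with $q=\alpha$ and feature $x_t$, and let the reported cost be $x_{t-1}-\alpha x_t$. If the state is $(x_{t-1},x_t)$, this can be a true cost. The discounted sum telescopes to $J=x_{t-1}$, so the best parameter is $\alpha$. If the state is $x_t$ alone, the same signal can be an attack with $\bar\eta=0$ on the zero cost, so the best parameter is $0$. A direct computation gives
$$A=\frac{1-\alpha^2}{1-\alpha\beta},\qquad E[z_t\tilde g_t]=\beta A.$$
Thus TD($\lambda$) returns $\lambda\alpha$. It puts weight $\lambda$ on the first explanation and $1-\lambda$ on the second.

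**The random walk.** Huang and Zhu (2020) consider a symmetric walk on 20 states that stays put with probability $1/2$ at each end. They use quadratic features and $\alpha=0.9$, and compromise state 20. States $k$ and $k+2$ share the successor $k+1$, and states 1 and 2 share the successor 1. Hence $PP'$ is irreducible.

By Theorem 1, for any $\lambda>0$, an adversary with memory at state 20 can install any quadratic. Without changing the mean cost there, he can reflect the unattacked estimate about its average, which reverses its ranking of the states. Theorem 2 gives a lower bound on the size of such an attack. TD(0) is unaffected by it.

For $\alpha=0.9$ and $\delta=0$, our formulas give the following values.

| $\lambda$ | $a_\lambda$ | $b_\lambda$ | $\Delta/\varepsilon$ at which $\lambda$ is optimal | $R^*/\varepsilon$ at that ratio |
|---|---|---|---|---|
| 0 | 2.06 | 0 | $\infty$ | 2.06 |
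| 0.5 | 1.16 | 1.16 | 0.77 | 1.46 |
| 0.8 | 0.60 | 2.38 | 0.30 | 0.92 |
| 0.9 | 0.35 | 3.17 | 0.17 | 0.65 |
| 1 | 0 | 4.74 | 0 | 0 |

At $\Delta=0.77\varepsilon$, the guarantees of TD(1), TD(0) and TD(0.5) are $3.65\varepsilon$, $2.06\varepsilon$ and $1.46\varepsilon$. By Theorem 3, no learner can guarantee less than the last value on large state spaces.

## 5 Conclusion

We have determined the exact limit of policy evaluation in large state spaces when the adversary falsifies costs using the trajectory. The stealthy part of an attack costs every learner $\delta/(1-\alpha)$ in the worst case. The memory part cannot be told apart from approximation error until about $\sqrt n$ transitions have been seen. Below that scale, TD($\lambda$) with a suitable $\lambda$ is the optimal defense among all algorithms, and no other fixed weighting of the past reaches its trade-off.

These results are worst-case over the features and concern a fixed policy. The countermeasure of Theorem 5 uses the stationary distribution, which TD($\lambda$) does not need. The sample size required without that knowledge, and the corresponding limits for control, are not settled here.
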